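# Cutoffs for Schematic Unification with Boundedly Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schematic unification asks whether every problem in a sequence $U, U\sigma, U\sigma^2,\dots$ is unifiable. We ask how far along the sequence one has to look. Suppose $\sigma$ is an ordinary finite substitution, and $U$ and $\sigma$ together contain $k$ variables and $N$ distinct non-variable subterms. Then it suffices to unify $U\sigma^{k(k+1)(N+1)}$, and this exponent is optimal up to a constant factor. A polynomial cutoff follows for substitution schemata over indexed variables, including mutually recursive ones, provided that the instances contain boundedly many variables and indices are written in unary. Such problems are recognizable in polynomial time, and their unifiability is P-complete. Without boundedness, the first failure can be exponentially late. For finite substitutions we also determine the cost of a base case $\mu$: deciding whether all $U\sigma^n\mu$ are unifiable is coNP-complete. The upper bound rests on a polynomial-time unification algorithm for terms $t\sigma_1^{n_1}\cdots\sigma_r^{n_r}$ with binary exponents.

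## 1 Introduction

Take the equation $x\stackrel{?}{=}y$ and the substitution $\sigma=\{x\mapsto g(w,x),\ y\mapsto g(w,g(w,y))\}$. After $n$ applications of $\sigma$, the two sides are lists of $n$ and $2n$ copies of $w$. They unify for every $n$, although the unifiers keep growing. Now add the binding $w\mapsto h(w)$ to $\sigma$. The two sides converge to the same infinite tree, and they unify after one application. After two applications they fail the occurs check, because they consume $\sigma$ at different speeds.

Cerna [2] introduced *schematic unification*, the problem of deciding whether all instances $U\sigma^n$ are unifiable. His substitutions act on indexed variables $X_0,X_1,\dots$, and his algorithm for the *uniform* fragment searches for a repetition among the bindings of successive instances. We ask whether there is a *cutoff*: a single instance, computed from the size of the input, whose unifiability implies that of all the others. As the example shows, the question arises even without indices. We prove the following.

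- For a finite substitution, with $k$ variables and $N$ distinct non-variable subterms in the input, $k(k+1)(N+1)$ is a cutoff (Theorem 1). The first failure can be as late as $(k-1)^2(N-3)/4$ (Theorem 2).
- Call an indexed problem *bounded* if the number of variables in its instances is bounded. With indices in unary, bounded problems have a polynomial cutoff, and their unifiability is P-complete (Theorem 3). The schema need not be uniform, or even simple.
- Equations between products of powers of finite substitutions, with binary exponents, can be unified in polynomial time (Theorem 4). If exponents may be parameters, unifiability for some values is NP-complete, and unifiability for all values is coNP-complete. Both lower bounds hold already for $U\sigma^n\mu$ (Theorem 5).

Boundedness is a real restriction. It excludes rules such as $L_i\mapsto f(X_i,L_{i+1})$, which keep introducing variables and appear in most examples of [2]. For these a polynomial cutoff does not exist (Example 2).

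The idea behind Theorem 1 is that the size of a term under iterated substitution satisfies a linear recurrence. The recurrence can be run backwards, so a unifier of one instance assigns formal sizes to the terms of all later instances. These sizes may be negative or fractional, but they suffice to rule out every later failure of the occurs check.

Section 2 fixes notation, and Section 3 reduces bounded problems to finite substitutions. Section 4 proves the cutoff, Section 5 treats base cases and powers, and Section 6 lists further questions.

### 1.1 Related work

The closest work is [2] and its precursor [1]. The former states completeness for uniform problems under a condition called $\infty$-stability, with an exponential algorithm. Uniformity and boundedness are incomparable, and we use no result of either paper. For schematic terms defined by general primitive recursion, unification is undecidable [12].

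Unification of recurrence terms [3], terms with integer exponents [4] and primal grammars [10] is decidable, and Salzer [17] applied primal grammars to iterated binary clauses. These works look for exponents that make two terms unify. The reduction of such questions to linear arithmetic comes from them, and they already give decidability where their formalisms overlap with Section 5. Our contribution there is the complexity classification, for arbitrary finite substitutions. We know of no earlier cutoff for the unifiability of all $U\sigma^n$.

Iterated substitutions also occur in termination analysis. Thiemann, Giesl and Schneider-Kamp [20] decide whether some $s\sigma^n$ is an instance of a given term, and whether $s\sigma^n=t\sigma^n$ for some $n$. Both questions are special cases of Theorem 5, obtained by freezing variables to constants. Emmes, Enger and Giesl [7] use *pattern terms* $t\sigma^n\mu$. Payet [16] gives a unification procedure for those in which each variable is pumped by a power of one ground context. He requires a unifier of the form $\rho^n\nu$. We allow arbitrary pattern terms and ask for unifiability of each instance.

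Termination of a single binary Horn clause is undecidable for non-linear goals [5]. Theorem 1 decides it, for every goal, when the clause is $P(x_1\sigma,\dots,x_k\sigma)\leftarrow P(x_1,\dots,x_k)$ and has no further variables.

Finally, unification is polynomial for terms compressed by singleton tree grammars [8]. Those terms have at most exponential size, whereas $x\sigma^n$ can be doubly exponential in the bit length of $n$.

## 2 Preliminaries

Terms are finite first-order terms. We write $\mathcal V(t)$ for the set of variables of $t$ and $|t|$ for its number of positions. Substitutions are applied in postfix notation and may have infinite domain. A *finite substitution* has finite domain. A *unification problem* $U$ is a finite set of equations $s\stackrel{?}{=}t$.

**Definition 1 (Cutoff).** The $n$-th *instance* of a pair $(U,\sigma)$ is $U\sigma^n$. The pair is *schematically unifiable* if all its instances are unifiable. A number $n$ is a *cutoff* for the pair if unifiability of $U\sigma^n$ implies schematic unifiability.

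If $\theta$ unifies $U\sigma^{n+1}$, then $\sigma\theta$ unifies $U\sigma^n$. Hence every number above a cutoff is also a cutoff.

**Definition 2 (Substitution Schema [2]).** Let variables have the form $X_i$, with $X$ a symbol and $i\in\mathbb N$, and let $sh_i$ add $i$ to every index. A *substitution schema* $\Theta$ assigns a *base* term $B(X)$ to finitely many symbols $X$ and maps $X_i$ to $sh_i(B(X))$. It fixes all other variables, and for their symbols we put $B(X)=X_0$.

In [2], a schema is *simple* if each base contains at most one of the defined symbols. It is *uniform* if, moreover, each defined symbol occurs in its own base with at most one index, and *primitive* if that index is $0$ or $1$. A finite substitution can be viewed as a schema in which every index is $0$.

For a problem $U$ and a finite substitution $\sigma$ we use the following notation.

- $V$ is a set of $k\ge1$ variables containing those of $U$ and of the domain and range of $\sigma$.
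- $F$ is the set of non-variable subterms of $U$ and of the terms $x\sigma$. We put $N=|F|$ and $Q=F\cup V$.
- The *occurrence graph* on $V$ has an edge $x\to y$ if $y\in\mathcal V(x\sigma)$. Thus $y\in\mathcal V(x\sigma^j)$ iff some walk of length $j$ leads from $x$ to $y$.
- A variable $x$ is *flat* if every $x\sigma^j$ is a variable, and *cyclic* if $x\sigma^c=x$ for some $c\geq1$. The set $Z$ of cyclic variables is permuted by $\sigma$, so negative powers of $\sigma$ make sense on $Z$. A *cycle length* is the length of a cycle of this permutation.

If $x$ is flat, then $x\sigma^k\in Z$. Otherwise there is a least $d(x)\le k$ such that $x\sigma^{d(x)}$ is not a variable, and this term belongs to $F$.

## 3 Bounded Schematic Unification

**Definition 3 (Bounded Problem).** A pair $(U,\Theta)$, with $\Theta$ a substitution schema, is *bounded* if $\sup_n|\mathcal V(U\Theta^n)|<\infty$.

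Let $s\geq 1$ be the number of variable symbols in $(U,\Theta)$, and let $D$ be the largest index in $U$ and the bases. The *symbol graph* has an edge $X\to Y$ of weight $j$ whenever $Y_j$ occurs in $B(X)$. Then $Y_j$ occurs in $X_i\Theta^n$ iff some walk from $X$ to $Y$ has length $n$ and weight $j-i$.

The *slope* of a cycle is its weight divided by its length. A symbol is *live* if a cycle is reachable from it. If $X$ is not live, then $X_i\Theta^s$ is a ground term independent of $i$.

**Example 1.** For $L_i\mapsto f(R_{i+1},L_{i+2})$ and $R_i\mapsto g(L_{i+3},R_{i+2})$, every cycle has slope $2$. This schema is not simple, but for $n\ge1$ the only variables of $L_0\Theta^n$ are $L_{2n}$ and $R_{2n-1}$. The primitive schema $L_i\mapsto f(X_i,L_{i+1})$ has a loop of slope $1$ at $L$ and one of slope $0$ at $X$. Here $L_0\Theta^n$ has $n+1$ variables.

**Lemma 1.** *The pair $(U,\Theta)$ is bounded iff the following holds: whenever a cycle $C$ is reachable from a symbol of $U$ and a cycle $C'$ is reachable from $C$, the two have the same slope. This can be checked in polynomial time. In a bounded problem, the indices with which a live symbol occurs in one instance differ by at most $sD$.*

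*Proof.* Suppose $C$ and $C'$ have different slopes and lengths $c$ and $c'$. For $0\le j\le m$, take a walk from a fixed variable of $U$ that circles $C$ exactly $jc'$ times and then $C'$ exactly $(m-j)c$ times, using fixed connecting paths. These $m+1$ walks have the same length and endpoint, but different weights. As $m$ is arbitrary, the problem is unbounded.

Conversely, assume the condition. Let $Y$ be live, and let $\alpha\in[0,D]$ be the slope of a cycle reachable from $Y$. A walk of length $n$ from a symbol of $U$ to $Y$ decomposes into a path of length $l<s$ and cycles of slope $\alpha$. So each index of $Y$ in $U\Theta^n$ has the form $i_0+i_1+\alpha(n-l)$, with $0\le i_0\le D$ and $0\le i_1\le lD$. It lies in
$$\alpha n+[-(s-1)\alpha,\ D+(s-1)(D-\alpha)],$$
an interval of length $sD$. Each variable of $U\Theta^{n+s}$ occurs in $x\Theta^s$ for a variable $x$ of $U\Theta^n$ with a live symbol. Hence the problem is bounded.

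The condition is checked by computing the least and greatest slope in each strongly connected component [11]. ∎

**Lemma 2.** *Let $(U,\Theta)$ be bounded and $m=sD+1$. Let $\pi$ reduce indices modulo $m$, and define a finite substitution by $X_i\sigma=X_i\Theta\pi$ for $i<m$. If $U\sigma^n$ is unifiable, so is $U\Theta^n$. If $U\Theta^{n+s}$ is unifiable, so is $U\sigma^n$.*

*Proof.* We have $\Theta\pi=\pi\sigma$ and $U\pi=U$, so $U\sigma^n=U\Theta^n\pi$. This gives the first claim.

If $\theta$ unifies $U\Theta^{n+s}$, then $\Theta^s\theta$ unifies $U\Theta^n$. Suppose $\pi$ identifies two distinct variables of $U\Theta^n$. By Lemma 1 their symbol is not live, so $\Theta^s\theta$ maps both to the same ground term. Thus $\Theta^s\theta$ factors through $\pi$ on $\mathcal V(U\Theta^n)$, which gives a unifier of $U\sigma^n$. ∎

Unbounded problems have no polynomial cutoff, even if they are primitive.

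**Example 2.** Take symbols $X^0,\dots,X^r$ and $Y^0,\dots,Y^r$, all distinct except that $X^r=Y^r$. For each pair $(A,A')$ of the form $(X^{j-1},X^j)$ or $(Y^{j-1},Y^j)$, take new symbols $L,R,W$, the equation $L_0\stackrel{?}{=}R_0$, and the rules
$$L_i\mapsto f(A_i,f(W_i,L_{i+1})),\qquad R_i\mapsto f(A'_i,R_{i+1}).$$
In instance $n$ this imposes $A_i\stackrel{?}{=}A'_{2i}$ for $2i<n$. The other equations it produces bind $R_n$ or some $W_i$, and these variables occur in no further equation. Finally add $X^0_1\stackrel{?}{=}a$ and $Y^0_1\stackrel{?}{=}b$. The only chain of equations from $a$ to $b$ passes through $X^r_{2^r}$. So the problem has $O(r)$ rules and equations of constant size, and it first fails at instance $2^r+1$.

## 4 A Cubic Cutoff

Let $\sigma$ be finite, and put
$$n=k(k+1)(N+1),\qquad \ell=n-k^2=k\bigl((k+1)N+1\bigr).$$
In Sections 4.1–4.3 we assume that $\theta$ unifies $U\sigma^n$. We represent all instances in one infinite graph and construct an equivalence relation on it that has no clash and no cycle. This is the usual certificate of unifiability [15].

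**Definition 4 (Nodes).** A *function node* is a pair $(q,i)\in F\times\mathbb N$, and its *level* is $i$. A *variable node* is an element of $Z$, and its level is $0$. For $q\in Q$ and $i\in\mathbb N$ define the node
$$[q,i]=\begin{cases}(q,i)&\text{if }q\in F,\\ (q\sigma^{d(q)},\,i+d(q))&\text{if $q$ is a variable that is not flat},\\ (q\sigma^k)\sigma^{-(i+k)}&\text{if $q$ is flat.}\end{cases}$$
The node $u=(f(q_1,\dots,q_r),i)$ has *head* $f$ and *children* $u.j=[q_j,i]$. The *value* of $(q,i)$, for $i\le n$, is $q\sigma^{n-i}\theta$. The value of $z\in Z$ is $z\sigma^n\theta$.

Two properties follow directly from the definition.

- **(N1)** $[x,i]=[x\sigma,i+1]$ for all $x\in V$.
- **(N2)** The level of $[q,i]$ is at most $i+k$. If $i+k\le n$, its value is $q\sigma^{n-i}\theta$.

Property (N2) holds for any $n$ and $\theta$, whether or not $\theta$ is a unifier.

### 4.1 Extrapolating Term Size

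**Lemma 3.** *There is a vector space $\mathcal R$ of sequences $\mathbb Z\to\mathbb Q$, of dimension at most $k+1$ and closed under shifts in both directions, with the following properties.*

1. *$\mathcal R$ contains the constant sequences and every sequence that has a cycle length as a period.*
2. *For each $q\in F$ there is $g_q\in\mathcal R$ with $g_q(i)=|q\sigma^{n-i}\theta|$ for all integers $i\le n-k$.*
3. *If $g\in\mathcal R$ is constant on $i+c\mathbb N$, where $c\ge1$, then it is constant on $i+c\mathbb Z$.*

*Proof.* For a substitution $\eta$, let $v(\eta)$ be the vector with entries $|x\eta|$ for $x\in V$ and a last entry $1$. For each term $q$ over $V$, the size $|q\eta|$ is a linear form in $v(\eta)$. Hence $v(\sigma\eta)=Mv(\eta)$ for a matrix $M$ of order $k+1$. Write its characteristic polynomial as $T^ep(T)$, where $p=\sum_jp_jT^j$ and $p_0\neq0$. Let
$$\mathcal R=\Bigl\{g\ \Bigm|\ \sum\nolimits_jp_j\,g(i-j)=0\text{ for all }i\in\mathbb Z\Bigr\}.$$
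This space is closed under shifts and has dimension $\deg p\le k+1$.

(1) The last row of $M$ is $(0,\dots,0,1)$, so $T-1$ divides $p$ and $e\le k$. The rows indexed by a cycle of length $c$ in $Z$ vanish outside a diagonal block, and that block is a cyclic permutation matrix. So $T^c-1$ divides $p$ as well.

(2) The size $|q\sigma^j\theta|$ is a linear form in $M^jv(\theta)$. By the Cayley–Hamilton theorem, the sequence $i\mapsto|q\sigma^{n-i}\theta|$ satisfies the recurrence for all $i\le n-e$. Since $p_0\ne0$, the recurrence extends it to all larger $i$.

(3) Let $S$ be the shift $(Sg)(j)=g(j+c)$, and let $g'=Sg-g$. Then $(S^mg')(i)=0$ for all $m\ge0$. As $S$ is an automorphism of a finite-dimensional space, $S^{-1}$ is a polynomial in $S$. Hence $(S^mg')(i)=0$ for all $m\in\mathbb Z$. ∎

Let $W$ be the space of functions $\varphi$ from nodes to $\mathbb Q$ such that, for each $q\in F$, the sequence $i\mapsto\varphi(q,i)$ is the restriction of an element of $\mathcal R$. The values on variable nodes are arbitrary.

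### 4.2 Unification up to Linear Dependence

Algorithm 1 unifies nodes, but skips a pair when it is linearly dependent on earlier pairs. This device comes from the equivalence test for weighted automata [18,22]. We use the algorithm only as a tool in the proof. It maintains a partial map $\mathit{bind}$ from $Z$ to nodes. We write $\hat u$ for the result of applying $\mathit{bind}$ to $u$ as long as it is defined.

> **Algorithm 1.** Start with $W_0=W$, with $\mathit{bind}$ empty, and with a work list containing $([s,0],[t,0])$ for each $s\stackrel{?}{=}t$ in $U$. While the list is not empty, remove a pair $(u,v)$ and apply the first rule that fits.
>
> - **Trivial.** If $\hat u=\hat v$, do nothing.
> - **Bind.** If one of $\hat u,\hat v$ is a variable node, bind it to the other.
> - **Skip.** If $\varphi(\hat u)=\varphi(\hat v)$ for all $\varphi\in W_0$, do nothing.
> - **Keep.** Replace $W_0$ by $\{\varphi\in W_0\mid\varphi(\hat u)=\varphi(\hat v)\}$, and add all pairs $(\hat u.j,\hat v.j)$ to the list.

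**Lemma 4.** *Algorithm 1 terminates, and every node it meets has level at most $\ell$. The two nodes of any listed pair, kept pair or binding have the same value. In particular, the nodes of a kept pair have the same head.*

*Proof.* Each application of **Keep** lowers the dimension of $W_0$. The space $W_0$ always contains the functions that vanish on function nodes, and these have codimension at most $(k+1)N$ in $W$. So **Keep** is applied at most $(k+1)N$ times.

By (N2) and induction, all nodes met before the $(m+1)$-st application have level at most $(m+1)k$. This is at most $\ell$. The initial pairs have equal values because $\theta$ unifies $U\sigma^n$. Equality of values passes to bindings and, by (N2), to children. It also ensures that the heads in **Keep** agree.

**Bind** links an unbound variable node to a different node that is itself not bound, so $\hat u$ is always defined. Only **Keep** adds pairs to the list, so the algorithm terminates. ∎

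From now on $W_0$ and $\hat u$ refer to the final state. Define an equivalence relation on all nodes, of every level, by
$$u\approx v\iff\varphi(\hat u)=\varphi(\hat v)\text{ for all }\varphi\in W_0.$$

**Lemma 5.**

1. *Every pair that was ever on the work list belongs to $\approx$.*
2. *If $u$ is a function node and $u\approx v$, then $\hat v$ is a function node with the same head, and $u.j\approx\hat v.j$ for all $j$.*
3. *If $(q,i)\approx(q,i')$, then $g_q(i)=g_q(i')$.*

*Proof.* (1) After **Trivial** or **Bind** we have $\hat u=\hat v$, and later bindings preserve this. In **Skip** and **Keep**, the nodes $\hat u$ and $\hat v$ are function nodes and are not affected by later bindings. All functions in $W_0$ agree on them from then on.

(2) The indicator function of the nodes with a given head lies in $W$ by Lemma 3(1). It lies in $W_0$ by Lemma 4. This gives the claim about heads.

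For $\varphi\in W_0$, put $\varphi_j(u)=\varphi(\widehat{u.j})$ if $u$ has a $j$-th child, and $\varphi_j(u)=0$ otherwise. Fix $q\in F$ and consider the sequence $i\mapsto\varphi_j(q,i)$. There are three cases:

- If $q$ has no $j$-th argument, the sequence is zero.
- If that argument is a flat variable, the sequence has a cycle length as a period.
- Otherwise it is a shift of $i\mapsto\varphi(q',i)$ for some $q'\in F$.

Hence $\varphi_j\in W$. The children of every kept pair were put on the list, so (1) gives $\varphi_j\in W_0$. Therefore $\varphi_j(u)=\varphi_j(\hat v)$, as required.

(3) Put $\psi(q,i)=g_q(i)$, and $\psi(z)=0$ for $z\in Z$. Then $\psi\in W$. Kept pairs consist of function nodes of level at most $\ell\le n-k$, and on such nodes $\psi$ is the size of the value. By Lemma 4, $\psi\in W_0$. ∎

### 4.3 The Occurs Check

**Lemma 6.** *Let $i\le\ell$. If a path of child edges leads from $(q,i)$ to a variable node $z$, then the value of $z$ is a proper subterm of the value of $(q,i)$.*

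*Proof.* The path may visit levels above $n$, so we first shorten it. Let $c$ be the length of the cycle of $z$. Apply (N2) along the path, with the identity in place of $\theta$ and a large multiple $m$ of $c$ in place of $n$. This shows that $z=z\sigma^m$ occurs in $q\sigma^{m-i}$.

So the occurrence graph has a walk from $\mathcal V(q)$ to $z$ whose length is congruent to $-i$ modulo $c$. A shortest such walk never visits a vertex twice at times congruent modulo $c$. Its length $h$ is therefore less than $kc\le k^2$, and $i+h\le n$. Since $z$ occurs in $q\sigma^h$, the variable $z\sigma^{n-i-h}=z\sigma^n$ occurs in $q\sigma^{n-i}$. The latter is not a variable, and applying $\theta$ gives the claim. ∎

Let $G$ be the graph on the $\approx$-classes with an edge from the class of each function node to the classes of its children.

**Lemma 7.** *The graph $G$ is acyclic.*

*Proof.* Write $u\cdot j=\widehat{u.j}$, and extend this notation to words. By Lemma 5(2), a cycle in $G$ gives a function node $u$ and a non-empty word $\omega$ with $u\cdot\omega\approx u$. By the same lemma, all $u_m=u\cdot\omega^m$ are defined, are function nodes, and satisfy $u_m\approx u$. Consider the infinite path from $u$ that reads $\omega\omega\cdots$. Say that a step from $v$ to $v\cdot j$ *jumps at $z$* if $v.j=z\in Z$.

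Suppose infinitely many steps jump, and let two consecutive jumps be at $z$ and $z'$. By Lemma 4, the function node $\hat z$ has level at most $\ell$ and the same value as $z$. By Lemma 6, the value of $z'$ is a proper subterm of the value of $z$. This yields an infinite descending chain of finite terms, which is impossible.

So from some point on there are no jumps. Beyond that point choose $m<m'$ with $u_m=(q,i)$ and $u_{m'}=(q,i+c)$ for the same $q\in F$. A step without a jump from $(q_1,i_1)$ to $(q_2,i_2)$ has two properties:

- The term $q_2$ is a proper subterm of $q_1\sigma^{i_2-i_1}$.
- The same step is possible after adding a constant to both levels.

By the first, $q$ is a proper subterm of $q\sigma^c$, and in particular $c\geq1$. By the second, $u_{m+t(m'-m)}=(q,i+tc)$ for all $t\ge0$. These nodes are all equivalent, so $g_q$ is constant on $i+c\mathbb N$ by Lemma 5(3). By Lemma 3(3), it is constant on $i+c\mathbb Z$. But for any $j\le n-k$ in this progression,
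$$g_q(j-c)=|q\sigma^c\sigma^{n-j}\theta|>|q\sigma^{n-j}\theta|=g_q(j),$$
a contradiction. ∎

**Theorem 1 (Cutoff).** *Let $U$ and the finite substitution $\sigma$ contain at most $k\geq1$ variables and $N$ distinct non-variable subterms. If $U\sigma^{k(k+1)(N+1)}$ is unifiable, then $U\sigma^m$ is unifiable for every $m$.*

*Proof.* Fix $m$, and let $\Gamma$ be the finite set of classes of the nodes $[q,i]$ with $q\in Q$ and $i\le m$. We assign a term $\tau(\gamma)$ to each $\gamma\in\Gamma$. If $\gamma$ contains a function node with head $f$ whose children lie in classes $\gamma_1,\dots,\gamma_r\in\Gamma$, put $\tau(\gamma)=f(\tau(\gamma_1),\dots,\tau(\gamma_r))$. Otherwise let $\tau(\gamma)$ be a variable. This does not depend on the chosen node by Lemma 5(2), and the recursion is well founded by Lemma 7.

Write $\tau[q,i]$ for the term of the class of $[q,i]$, and put $x\eta=\tau[x,m]$ for $x\in V$. We claim that
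$$q\sigma^{m-i}\eta=\tau[q,i]\qquad(q\in Q,\ 0\le i\le m).$$
Use downward induction on $i$ and, for fixed $i$, induction on $q$. For $q\in F$ the claim follows from the definition of $\tau$. For a variable it is the definition of $\eta$ if $i=m$, and it follows from (N1) if $i<m$.

By Lemma 5(1), $[s,0]\approx[t,0]$ for every equation $s\stackrel{?}{=}t$ of $U$. Hence $\eta$ unifies $U\sigma^m$. ∎

### 4.4 Optimality and Complexity

**Theorem 2 (Optimality).** *For every odd $k\ge3$ and every $N\ge4$, there are a problem and a finite substitution with these parameters whose first non-unifiable instance has number $(k-1)^2(N-3)/4$.*

*Proof.* Let $h=(k-1)/2$ and $m=N-3$. The variables are $x_1,\dots,x_h$, $y$, and $z_j$ for $j\in\mathbb Z/h\mathbb Z$. Let $U=\{x_1\stackrel{?}{=}y,\ z_0\stackrel{?}{=}b\}$, and let $\sigma$ be
$$x_j\mapsto x_{j+1}\ \ (j<h),\qquad x_h\mapsto f(a,x_1),\qquad z_j\mapsto z_{j+1},\qquad y\mapsto f(a,\dots f(a,f(z_0,y))\dots),$$
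where $y\sigma$ contains $m$ occurrences of $f$. There are $m+3$ non-variable subterms.

Read $f$ as a list constructor. Then $x_1\sigma^n$ is a list of $\lfloor n/h\rfloor$ copies of $a$. It ends in a variable that occurs nowhere else in the instance. The list $y\sigma^n$ has $nm$ entries. Entry $jm$ is $z_{n-j}$ for $1\le j\le n$, and all other entries are $a$. The second equation becomes $z_n\stackrel{?}{=}b$.

The variable $z_n$ first appears in the list at entry $hm$. So the instance fails iff $\lfloor n/h\rfloor\ge hm$, that is, iff $n\ge h^2m$. ∎

**Theorem 3 (Bounded Problems).** *Let $(U,\Theta)$ be bounded. Let it have $s$ variable symbols, largest index $D$, and $N_0$ distinct non-variable subterms in $U$ and the bases. With $m=sD+1$, the number*
$$sm(sm+1)(mN_0+1)+s$$
*is a cutoff. If indices are written in unary, schematic unifiability of bounded problems is P-complete. The same holds for finite substitutions.*

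*Proof.* The substitution $\sigma$ of Lemma 2 has $k=sm$ and $N\le mN_0$. The cutoff follows from Lemma 2 and Theorem 1.

It remains to test one instance $U\sigma^n$ with $n$ polynomially bounded. Take copies $V^{(0)},\dots,V^{(n)}$ of the variables. The instance is unifiable iff $U^{(0)}$ together with the equations $x^{(i)}\stackrel{?}{=}(x\sigma)^{(i+1)}$, for $x\in V$ and $i<n$, is unifiable. This is an ordinary problem of polynomial size, so it can be solved in polynomial time [15]. Hardness holds for the identity substitution, since ordinary unification is P-complete [6]. ∎

## 5 Base Cases and Powers of Substitutions

A recursive definition usually has a base case, which turns $U\sigma^n$ into $U\sigma^n\mu$. Unifiability is then no longer monotone in $n$. We treat a more general problem. All substitutions in this section are finite.

**Definition 5 (Power Problem).** A *power term* is an expression $t\sigma_1^{e_1}\cdots\sigma_r^{e_r}$. Each exponent is a binary numeral or a *parameter* ranging over $\mathbb N$, and parameters may be repeated. A *power problem* is a finite set of equations between power terms.

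It suffices to consider equations $p\sigma^i\stackrel{?}{=}q\sigma^j$ with a single $\sigma$. For each power term $t\sigma_1^{e_1}\cdots\sigma_r^{e_r}$, take private copies $V^{(1)},\dots,V^{(r)}$ of the variables. Let $\sigma$ act as $\sigma_j$ on $V^{(j)}$ and as the identity on the original variables. Replace the term by $t^{(1)}\sigma^{e_1}$, and add the equations
$$x^{(j)}\stackrel{?}{=}x^{(j+1)}\sigma^{e_{j+1}}\quad(j<r),\qquad x^{(r)}\stackrel{?}{=}x .$$
These merely define the copies in terms of the original variables, so unifiability is preserved. We use $V$, $k$ and $Q$ as before, with all the terms $p,q$ included in $Q$.

**Definition 6 (Linear Procedure).** A procedure is *linear* if it satisfies two conditions.

- It keeps the exponents in integer registers. On these it only loads constants, adds, subtracts, compares, and divides with remainder by positive constants. Constants are computed from the input without the exponents.
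- Its number of steps is polynomial in the size of the input without the exponents, each register operation counting as one step.

Multiplication by a constant is available by repeated doubling. On binary exponents, a linear procedure runs in polynomial time.

### 5.1 Decomposing One Equation

Call $q\in Q$ *growing* if $q\sigma^k$ contains a variable that is not cyclic.

**Lemma 8.**

1. *If $q$ is growing, then for every $\theta$ each term occurs at most $k$ times in the sequence $(q\sigma^l\theta)_{l\ge0}$.*
2. *If $q$ is not growing and $l,l'\ge k$, then $q\sigma^l\stackrel{?}{=}q\sigma^{l'}$ has the same unifiers as the variable equations $z\sigma^{l-k}\stackrel{?}{=}z\sigma^{l'-k}$, for $z\in\mathcal V(q\sigma^k)$.*
3. *If $x\theta=q\sigma^l\theta$ for the $2k$ least elements $l$ of an arithmetic progression in $\mathbb N$, then this holds for all its elements.*

*Proof.* (1) Take a walk of length $k$ in the occurrence graph from $\mathcal V(q)$ to a non-cyclic variable. It visits some $y$ at times $h$ and $h+c$, with $c\geq1$ and $h+c\le k$. Only cyclic variables can follow a cyclic one, so $y$ is not cyclic. Hence $y$ is a proper subterm of $y\sigma^c$.

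If $h\le l<l'$ and $l\equiv l'\pmod c$, then $y\sigma^{l-h}\theta$ is a proper subterm of $y\sigma^{l'-h}\theta$. These two terms stand at the same position of $q\sigma^l\theta$ and $q\sigma^{l'}\theta$, which therefore differ. So no term occurs more than $h+c$ times.

(2) Decompose the common term $q\sigma^k$.

(3) Assume the progression has more than $2k$ elements. By (1), $q$ is not growing. The last $k$ of the $2k$ given exponents are at least $k$. Cycle lengths are at most $k$, so on these exponents each $z\sigma^{l-k}$ already takes every value that it takes later in the progression. Now apply (2). ∎

We use a theorem of To [21, Theorem 4.1], in the case of two letters. *From a finite automaton over two letters one can compute, in polynomial time, a representation of its Parikh image as a union of sets $\{u+\lambda v+\kappa w\mid\lambda,\kappa\in\mathbb N\}$, where $u,v,w\in\mathbb N^2$ have polynomially bounded entries.*

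**Lemma 9.** *Let a directed graph have edge weights in $\{(0,0),(1,0),(0,1)\}$, and let $P$ be the set of weights of walks between two given vertices. Given $i,j\in\mathbb N$ in registers, a linear procedure decides whether $P$ contains a vector componentwise at most $(i,j)$. It also writes $\{l\in\mathbb N\mid(i,j-l)\in P\}$ as a union of finite arithmetic progressions, each given by its ends and its difference.*

*Proof.* View the graph as an automaton, remove its empty transitions, and apply To's theorem. For the first claim, compare $(i,j)$ with the offsets $u$. For the second, treat each set $\{u+\lambda v+\kappa w\}$ separately.

If $v_1>0$, write $\kappa=\kappa_0+v_1\nu$ and try each $\kappa_0<v_1$. The first coordinate forces
$$\lambda=(i-u_1-\kappa_0w_1)/v_1-w_1\nu,$$
and we discard $\kappa_0$ unless the division is exact. The case $w_1>0$ is symmetric.

If $v_1=w_1=0$, we need $u_1=i$. If moreover $v_2>0$, we may assume $\kappa<v_2$, because $v_2w=w_2v$. We then try each such $\kappa$ and put $\nu=\lambda$. If $v=0$, we put $\nu=\kappa$.

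In every case $l=l_0+d\nu$, with a computed $l_0$ and a constant $d$. The conditions $\lambda,\kappa,l\ge0$ confine $\nu$ to an interval whose ends are found by division. This interval is finite unless $d=0$, because $l\le j$. ∎

By Lemma 9, applied to the occurrence graph with all weights $(1,0)$, a linear procedure computes $\mathcal V(q\sigma^l)$. It can also tell whether $q\sigma^l$ is a variable: this is so iff $q$ is a variable that is flat or satisfies $l<d(q)$.

A *binding* is an equation $x\stackrel{?}{=}q\sigma^l$ with $x\in V$ and $q\in Q$.

**Lemma 10 (Decomposition).** *Given $p\sigma^i\stackrel{?}{=}q\sigma^j$, a linear procedure either finds that it is not unifiable or returns a set of bindings with the same unifiers. The terms denoted by these bindings contain only variables of $p\sigma^i$ and $q\sigma^j$.*

*Proof.* Define a graph on $Q\times Q$ with the following edges, where $x\in V$:

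- $(f(p_1,\dots,p_r),f(q_1,\dots,q_r))\to(p_h,q_h)$ for each $h$, of weight $(0,0)$;
- $(x,q')\to(x\sigma,q')$, of weight $(1,0)$;
- $(p',x)\to(p',x\sigma)$, of weight $(0,1)$.

If a walk from $(p,q)$ to $(p',q')$ has weight $(i',j')\le(i,j)$, we call $p'\sigma^{i-i'}\stackrel{?}{=}q'\sigma^{j-j'}$ *derived*. Its sides are the subterms at a common position of the given equation. It is therefore a consequence of that equation and has no new variables. A derived equation is *terminal* in three cases:

- $p',q'\in F$ have different heads;
- $p'\in V$ and $i'=i$;
- $q'\in V$ and $j'=j$.

A derived equation that is not terminal follows from those obtained by extending its walk by one edge within the bound $(i,j)$. Each such extension lowers $(i-i')+(j-j')$, or keeps it and lowers $|p'|$. By induction, the terminal equations imply the given one.

Lemma 9 detects terminal equations of the first kind, which are clashes. The others are bindings. For each pair $(p',q')$, Lemma 9 gives their exponents as polynomially many progressions. By Lemma 8(3), it suffices to output the $2k$ least elements of each. ∎

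### 5.2 The Algorithm

Algorithm 2 eliminates variables in the order used by Martelli and Montanari [13]. The pruning step prevents the number of bindings from multiplying between rounds.

> **Algorithm 2.** Decompose each input equation by Lemma 10, obtaining a set $E$ of bindings. Fail whenever a decomposition fails. While $E$ is not empty, perform the following steps.
>
> 1. **Simplify.** Write each binding whose right side denotes a variable as an equation between two variables. Remove duplicates.
> 2. **Prune.** For each $x$ and $q$, consider the remaining bindings $x\stackrel{?}{=}q\sigma^l$. If $q$ is growing and there are more than $k$ of them, fail. If $q$ is not growing, retain those with $l<k$ and one with $l\geq k$, if there is one. Replace the rest by variable equations using Lemma 8(2), and remove duplicates.
> 3. **Occurs check.** Partition the variables of $E$ into the classes generated by the variable equations. Draw an edge from the class of $x$ to the class of $y$ if $y$ occurs in a non-variable right side of a binding for $x$. Fail if there is a cycle.
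> 4. **Eliminate.** Choose a class $C$ without incoming edges. Let $t_1,\dots,t_r$ be the non-variable right sides of the bindings for its members. Record $x\mapsto t_1$ for all $x\in C$; if $r=0$, record instead that all other members map to one chosen member. Remove all equations whose left side is in $C$, and add the decompositions of $t_1\stackrel{?}{=}t_j$ for $2\le j\le r$.
>
> Return the recorded bindings.

**Theorem 4.** *Unifiability of power problems without parameters is decidable by a linear procedure, and hence in polynomial time.*

*Proof.* Steps 1 and 2 preserve the set of unifiers and introduce no variables. A failure in Step 2 is correct by Lemma 8(1). A failure in Step 3 is correct because, under any unifier, term size strictly decreases along edges.

In Step 4, the old set $E$ has the same unifiers as the new set together with the bindings just recorded. The members of $C$ occur neither in $t_1,\dots,t_r$ nor, by Lemma 10, in the new set. So each round removes a variable, and there are at most $k$ rounds. If $E$ becomes empty, the recorded bindings form a most general unifier in triangular form.

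After Step 2 there are at most $k(k+1)|Q|+k^2$ equations. This bound does not depend on the round or on the exponents. By Lemmas 9 and 10, each round therefore takes polynomially many steps, all of the permitted kinds. ∎

**Theorem 5.** *For a power problem with parameters, the set of parameter values for which it is unifiable is effectively semilinear. Deciding whether this set is non-empty is NP-complete. Deciding whether it contains all values is coNP-complete. Both lower bounds hold for problems $U\sigma^n\mu$ in which $n$ is the only parameter and $\sigma$ permutes variables.*

*Proof.* A run of the procedure of Theorem 4 is determined by the outcomes ($<$, $=$ or $>$) of its comparisons. Fix such a sequence of outcomes, and introduce an integer unknown for each intermediate result. A division of $\xi$ by $d$ is expressed by $\xi=d\xi'+\xi''$ and $0\le\xi''<d$. The parameter values that produce this run are then the projection of the solution set of a system of linear inequalities of polynomial size.

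There are finitely many runs. So the unifiable values are definable in Presburger arithmetic and form an effectively semilinear set [9]. A solvable system of linear inequalities over the integers has a solution of polynomial bit length [14]. Hence, if some values are accepted, then so are values of polynomial bit length. The same holds for rejected values. Guessing the values and applying Theorem 4 gives both upper bounds.

For hardness we use the prime encoding of Stockmeyer and Meyer [19]. Given a 3-CNF formula with clauses $C_1,\dots,C_r$, assign the first primes to its propositional variables. A number $n$ makes a variable true iff its prime divides $n$, and every assignment arises in this way. Whether $n$ satisfies $C_j$ depends only on $n$ modulo a product $m_j$ of at most three of these primes. Take variables $y^j_l$ for $l\in\mathbb Z/m_j\mathbb Z$, with $y^j_l\sigma=y^j_{l+1}$.

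For NP-hardness, let $U=\{y^j_0\stackrel{?}{=}a\mid 1\le j\le r\}$. Put $y^j_l\mu=a$ if $l$ satisfies $C_j$, and $y^j_l\mu=b$ otherwise. Then $U\sigma^n\mu$ is unifiable iff $n$ satisfies the formula.

For coNP-hardness, take further variables $w_0,\dots,w_r$, fixed by $\sigma$ and $\mu$, and let
$$U=\{w_0\stackrel{?}{=}a,\ w_r\stackrel{?}{=}b\}\cup\{y^j_0\stackrel{?}{=}w_j\mid1\le j\le r\}.$$
Put $y^j_l\mu=w_{j-1}$ if $l$ satisfies $C_j$, and $y^j_l\mu=w_j$ otherwise. Then $a$ and $b$ are connected, so that $U\sigma^n\mu$ fails, iff $n$ satisfies the formula. ∎

The algorithm also gives a finite description of the unifiers of all instances.

**Corollary 1.** *Let $\sigma$ be finite and $(U,\sigma)$ schematically unifiable. One can compute numbers $n_1$ and $m$ and, for each residue class modulo $m$, a list of at most $k$ bindings $x\mapsto q\sigma^{\alpha n+\beta}$ with $q\in Q$ and $\alpha,\beta\in\mathbb Q$. For every $n\ge n_1$ in that class, the list is a most general unifier of $U\sigma^n$ in triangular form.*

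*Proof.* Run Algorithm 2 with $n$ symbolic. We maintain $n_1$ and $m$ such that, on each residue class above $n_1$, the run so far is fixed and every register is an affine function of $n$. A comparison of affine functions becomes constant after raising $n_1$. A division by $d$ becomes affine after multiplying $m$ by $d$. The number of steps is bounded independently of $n$, so this process ends. ∎

**Example 3.** For the first substitution of the introduction, a most general unifier of $x\sigma^n\stackrel{?}{=}y\sigma^n$ is $x\mapsto y\sigma^{n/2}$ when $n$ is even. When $n$ is odd, it is $x\mapsto g(w,y)\sigma^{(n-1)/2}$.

## 6 Conclusion

When the instances of a schematic problem contain boundedly many variables, one instance of polynomial depth decides the whole sequence, provided indices are written in unary. For finite substitutions the least cutoff has worst-case order $k^2N$. Adding a base case to a finite substitution raises the complexity from P-complete to coNP-complete.

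We have not determined the complexity of bounded problems with binary indices, and Section 5 does not cover base cases for indexed schemata. Nor do our results address sequences generated by two substitutions applied in arbitrary order. In that setting term sizes are governed by a matrix semigroup instead of the powers of one matrix, so Lemma 3 would need a replacement.
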